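\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\parskip \smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\PP{\mathscr{P}}
\def\VV{\mathscr{V}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ttt}{\widetilde}

\begin{document}

\title{\bf Chaos and universal dynamics in the deterministic limit of
BitTorrent-like file-sharing networks with slow swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fluid limit, due to Kesidis, Konstantopoulos and Sousi, of a
swarm which shares a file of $n$ chunks through downloads at rate $\beta$
and swaps at rate $\gamma$. We prove that every smooth vector field on a
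ball appears in this ODE, up to an arbitrarily small error, on a locally
invariant manifold whose attractors are local attractors of the whole
system. This holds when $n\ge n_0$ and $0<\gamma\le\beta/n_0^2$, where
$n_0$ depends on the field and the error. Only the constant arrival rates
are adjusted, and no arriving peer lacks more than two chunks. In
particular, $18$ chunks suffice for a Lorenz attractor if
$0<\gamma\le\beta/324$. We also show that symmetry does not restore
convergence. For each $\gamma\le\beta/10$ we give an open network, with
many chunks and symmetric arrivals, in which the equilibrium is unique, all
trajectories are bounded, and almost none of them converges.

\vspace*{2mm}
\noindent{\footnotesize{\em Keywords and phrases.}
{\sc fluid limit, peer-to-peer networks, stability, centre manifold,
Lorenz attractor}}

\vspace*{2mm}
\noindent{\footnotesize{\em AMS subject classifications.}
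Primary 34C45, 90B15; secondary 37D45, 60F17}
\end{abstract}

\section{Introduction}

In a BitTorrent swarm, a file is cut into chunks and the peers collect
these from one another. Kesidis, Konstantopoulos and Sousi \cite{KKS}
model such a swarm in the manner of an epidemic: each pair of peers
performs a download at rate $\beta$ if their collections are strictly
nested, and a swap at rate $\gamma$ if each has something to offer. They
prove that the large-population limit is a quadratic ODE and describe its
behaviour in examples with one and two chunks. They then estimate the time
it takes to settle, and evaluate the benefit of splitting the file by
applying Little's law at the equilibrium. These last two steps presuppose
that trajectories converge. The conjectures at the end of \cite{KKS}
propose to carry the evaluation over to files with many chunks.

In this paper, we ask how much of this qualitative theory can hold for a
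general number $n$ of chunks. When swaps are slow, the answer is that the
ODE can imitate any flow. Given a smooth vector field on a ball and a
tolerance, we find $n_0$ such that, for all $n\ge n_0$ and
$0<\gamma\le\beta/n_0^2$, suitable constant arrival rates reproduce the
field, within the tolerance, on a locally invariant manifold
(Theorem \ref{universal}). The value of $n_0$ is explicit for quadratic
fields. In this range of $\gamma$ we obtain a Lorenz attractor with
$n_0=18$, and $2^k$ stable equilibria with $n_0=12k+2$. The arrival rates
are finely tuned and the attractors are local.

A second example needs no fine tuning and treats all chunks alike
(Theorem \ref{oscillation}). If $\gamma\le\beta/10$, $n$ is large, and
empty peers arrive at a certain explicit rate, then almost every symmetric
trajectory fails to converge. If instead each newcomer lacks a random set
of chunks, whose size is large but much smaller than $n$, the same holds
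for almost every trajectory, although the equilibrium is unique.

The closest earlier work is that of Fogelklou, Konstantopoulos and Tucker
\cite{FKT}, who prove uniqueness and global stability of the equilibrium of
this ODE under additional assumptions. Griffin, Kesidis, Antoniadis and
Fdida \cite{GKAF} find extra, asymmetric equilibria in a two-chunk variant
where seeds favour the rarer chunk. In related models with a fixed contact
rate per peer, Norros, Reittu and Eirola \cite{NRE} and Hajek and Zhu
\cite{HZ,ZH} show that one chunk can become rare and the population can
diverge. This imbalance is the source of nonlinearity in our first
construction. Slowly damped oscillations, under a different rule for
selecting chunks, also appear in \cite{NRE}. We know of no earlier example
of a bounded, non-convergent trajectory in the model of \cite{KKS}.

Universality results of this kind go back to Smale \cite{Smale}, and we use
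the method of realising vector fields on centre manifolds introduced by
Pol\'a\v cik \cite{Pol}. The idea of controlling a quadratic system through
its linear part is found in Vakulenko, Grigoriev and Weber \cite{VGW}, and
weakly coupled units at a fold are studied by Hoppensteadt and Izhikevich
\cite{HI}. Mass-action networks can also be designed to imitate a given
polynomial system \cite{Plesa}. Here the network and its reaction rates are
prescribed. The main task is to show that the arrivals alone can produce
every linear coupling, including the non-symmetric ones.

Section \ref{model-sec} recalls the model. In Section \ref{embed-sec} we
state the main theorem and reduce it to a standard family of quadratic
fields, which we construct inside a swarm in Section \ref{swarm-sec} (one
calculation is left to the Appendix). The symmetric example occupies
Section \ref{osc-sec}, and Section \ref{final-sec} lists open problems.

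\section{The deterministic model}\label{model-sec}

\subsection{Interactions and notation}
Let $F$ be the set of $n$ chunks. In \cite{KKS}, $x^A$ is the mass of peers
who possess the set $A\subset F$, and $\alpha^A\ge0$ is their arrival rate.
We label a peer by what it lacks, and write
\[
x_S:=x^{F\setminus S},\qquad \alpha_S:=\alpha^{F\setminus S}.
\]
Thus $w:=x_\emptyset$ is the mass of seeds. The ODE $\dot x=v(x)$ on
$\R_+^{\PP(F)}$ is made up of three kinds of terms.
\begin{enumerate}
\item {\bf Arrivals:} mass enters $S$ at rate $\alpha_S$.
\item {\bf Downloads and swaps:} for all $S,T\subset F$ and
$j\in S\setminus T$, mass moves from $S$ to $S\setminus\{j\}$ at rate
\[
\frac{\beta\,x_Sx_T}{|S\setminus T|}\quad\text{if }T\subset S,
\qquad\qquad
\frac{\gamma\,x_Sx_T}{|S\setminus T|}\quad\text{otherwise}.
\]
\item {\bf Departures:} seeds leave at rate $\delta w$.
\end{enumerate}
We regard $v$ as a polynomial field on all of $\R^{\PP(F)}$ and put
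$|x|:=\sum_S|x_S|$.

If $x(t)$ solves the ODE with parameters $(\alpha,1,\gamma,\delta)$ and
$\nu>0$, then $(\nu/\beta)\,x(\nu t)$ solves it with parameters
$(\nu^2\alpha/\beta,\beta,\beta\gamma,\nu\delta)$. So, after rescaling
$\alpha$, we may give $\delta$ any convenient positive value and take
$\beta=1$. \emph{We take $\beta=1$ in all calculations}, and we set
\[
W:=w+\gamma\sum_{S\neq\emptyset}x_S .
\]

\subsection{Example: peers who lack at most two chunks}
Suppose that $x_S=\alpha_S=0$ for $|S|>2$. Write $x_i:=x_{\{i\}}$,
$y_{ij}:=x_{\{i,j\}}$ and $\eta_i:=\sum_{j\ne i}y_{ij}$.

A peer lacking $\{i,j\}$ obtains $j$ when it downloads from a peer lacking
only $i$, or swaps with a peer lacking $\{i,l\}$, $l\ne j$. It obtains $j$
with probability $1/2$ when it meets a seed, or a non-seed who has both $i$
and $j$. The latter have mass $|x|-w-x_i-x_j-\eta_i-\eta_j+y_{ij}$. Adding
up, the peer is left lacking only $i$ at rate
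\begin{equation}\label{Rij}
R_{ij}=x_i+\frac W2+\frac\gamma2\,(\eta_i-\eta_j-y_{ij}-x_i-x_j).
\end{equation}
A peer lacking only $i$ can be served by anyone who has $i$. Hence the ODE
is
\begin{equation}\label{pairs}
\begin{aligned}
\dot y_{ij}&=\alpha_{ij}-y_{ij}(R_{ij}+R_{ji}),\\
\dot x_i&=\alpha_i+\sum_{j\neq i}y_{ij}R_{ij}-x_i(W-\gamma x_i-\gamma\eta_i),\\
\dot w&=\alpha_\emptyset+\sum_ix_i(W-\gamma x_i-\gamma\eta_i)-\delta w .
\end{aligned}
\end{equation}

\section{Embedding a given flow in the ODE}\label{embed-sec}

\subsection{The main theorem}
\begin{definition}
Let $\ttt f$ be a $C^1$ vector field on a closed ball $K\subset\R^d$. A
vector field $v$ \underline{carries} $\ttt f$ if there are a $C^1$
embedding $\Phi$ of $K$ in the domain of $v$ and a constant $\nu>0$ such
that
\begin{enumerate}
\item[(a)] $v(\Phi(z))=\nu\,D\Phi(z)\ttt f(z)$ for all $z\in K$;
\item[(b)] if a compact invariant set in the interior of $K$ is
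asymptotically stable for $\ttt f$, then its image is asymptotically stable
for $v$.
\end{enumerate}
\end{definition}

Every polynomial field of degree at most two on $\R^d$ can be written as
\begin{equation}\label{squares}
f(z)=f_0(z)+\sum_{j=1}^k\ell_j(z)^2f_j,
\end{equation}
where $f_0$ is affine, $f_1,\ldots,f_k\in\R^d$, and the linear forms
$\ell_j$ span the dual of $\R^d$. The forms $z_i$ and $z_i+z_j$ show that
$k=d(d+1)/2$ is always enough.

\begin{theorem}\label{universal}
Let $f$ be a smooth vector field on $\R^d$, $K$ a closed ball, $r\ge1$ an
integer and $\epsilon>0$. There is an integer $n_0$ with the following
property. Whenever
\[
n\ge n_0,\qquad\beta,\delta>0,\qquad 0<\gamma\le\beta/n_0^2,
\]
there are arrival rates $\alpha_S\ge0$, with $\alpha_\emptyset>0$ and
$\alpha_S=0$ for $|S|>2$, such that $v$ carries a field $\ttt f$ with
$\|\ttt f-f\|_{C^r(K)}<\epsilon$, by an embedding into $\R_+^{\PP(F)}$.

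If $f$ has the form \eqref{squares}, one can take $n_0=4k+2$ for all $K$,
$r$ and $\epsilon$.
\end{theorem}

The proof is completed in \S\ref{choose}. We first give two applications.

\begin{corollary}\label{lorenz}
If $n\ge18$, $\beta,\delta>0$ and $0<\gamma\le\beta/324$, then for suitable
arrival rates the ODE has an asymptotically stable set in $\R_+^{\PP(F)}$
which is an embedded Lorenz attractor.
\end{corollary}
\proof
The classical Lorenz field
\[
\big(10(z_2-z_1),\ 28z_1-z_2-z_1z_3,\ z_1z_2-\tfrac83z_3\big)
\]
has the form \eqref{squares} with the four forms $z_1\pm z_2$,
$z_1\pm z_3$. By Tucker's theorem \cite{Tucker} (see also \cite{AP}) it has
a robust Lorenz attractor: every field which is $C^2$-close to it on a
large ball has a transitive singular-hyperbolic attractor in the same
trapping region. Apply Theorem \ref{universal} with $r=2$. \qed

\begin{corollary}
If $k\ge1$, $n\ge12k+2$, $\beta,\delta>0$ and
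$0<\gamma\le\beta/(12k+2)^2$, then for suitable arrival rates the ODE has
at least $2^k$ asymptotically stable equilibria in $\R_+^{\PP(F)}$.
\end{corollary}
\proof
The planar field $(z_1-z_1z_2,\ z_1^2-z_2)$ has hyperbolic sinks at
$(\pm1,1)$ and uses the three forms $z_1$, $z_1\pm z_2$. The product of $k$
copies uses $3k$ forms and has $2^k$ hyperbolic sinks, which survive
$C^1$-small perturbations. \qed

\subsection{Slow manifolds}
We shall embed several systems inside one another, so we need a notion
which tolerates errors. A family $\VV$ of smooth vector fields
\emph{realises} $f$ if, for all $K,r,\epsilon$, there are $v\in\VV$, a
closed ball $K'$, an integer $r'$ and $\epsilon'>0$ with this property:
every field within $\epsilon'$ of $v$ in $C^{r'}(K')$ carries a field
within $\epsilon$ of $f$ in $C^r(K)$, by an embedding into the interior of
$K'$.

The notion is unaffected by smooth changes of coordinates and constant
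rescalings of time in the members of $\VV$. It is also transitive, since
embeddings can be composed: if $\VV$ realises every member of $\VV'$, and
$\VV'$ realises $f$, then $\VV$ realises $f$. The next lemma is a form of
the centre manifold theorem.

\begin{lemma}\label{slow}
Let $J$ be a linear map of $\R^N=V\oplus V'$, where $V=\ker J$,
$JV'\subset V'$, and the eigenvalues of $J$ on $V'$ have negative real
parts. Let $P$ be the projection onto $V$ along $V'$, and let $G$ be a
smooth vector field. Then the fields $J+\mu G$ realise $PG|_V$, and any
sufficiently small $\mu>0$ may be used.

The embeddings for $J+\mu G$ itself tend uniformly to the inclusion as
$\mu\to0$. They take values in any linear subspace $H\supset V$ such that
$JH\subset H$ and $G(H)\subset H$.
\end{lemma}
\proof
We use the following known facts \cite{Fen71,Fen79,Van}. Suppose that
$\ttt G$ is supported in a fixed ball and has small $C^{r+2}$ norm. Then
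$\dot\xi=J\xi+\ttt G(\xi)$ has exactly one invariant graph
$\{u+\psi(u):u\in V\}$ with $\psi:V\to V'$ bounded. The $C^r$ norm of
$\psi$ tends to zero with the norm of $\ttt G$. There is a continuous
retraction $\varpi$ onto the graph such that, at time $t\ge0$, the orbits
of $\xi$ and $\varpi(\xi)$ are within $Ce^{-t/C}|\xi-\varpi(\xi)|$ of each
other, for a constant $C$.

Take $\ttt G$ to be $\mu G$, plus an error of $C^{r+2}$ norm at most
$\mu^2$, multiplied by a cut-off function equal to $1$ near $K$. On $K$,
the reduced field $P\ttt G(u+\psi(u))$ is $\mu(PG(u)+o(1))$ in $C^r$. This
gives (a) with $\nu=\mu$, and the retraction gives (b). Without the error
the same construction can be made inside $H$, and by uniqueness it yields
the same graph. \qed

\subsection{Reduction to a standard family}
Let $V_m:=\{u\in\R^m:\sum_au_a=0\}$, let $\Pi$ be the orthogonal projection
onto $V_m$, and write $u^2:=(u_1^2,\ldots,u_m^2)$. Let $\VV_m$ be the
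family of fields
\begin{equation}\label{standard}
\dot u=c+\Pi(\Lambda u+u^2),\qquad u\in V_m,
\end{equation}
where $c\in V_m$ and the $m\times m$ matrix $\Lambda$ are arbitrary.

\begin{lemma}\label{reduce}
(i) The family $\VV_{2k+1}$ realises every field of the form
\eqref{squares}.
(ii) Every polynomial field is realised by $\VV_m$ for some $m\ge3$.
\end{lemma}
\proof
(i) Index the coordinates by $-k,\ldots,k$. Choose $e_j\in\R^d$ with
$\sum_j\ell_j(z)e_j=z$ for all $z$. Define $\iota:\R^d\to V_{2k+1}$ by
$(\iota z)_0=0$ and $(\iota z)_{\pm j}=\pm\ell_j(z)$, and put
\[
\pi u:=\sum_{j=1}^k\Big[\frac{u_j-u_{-j}}2\,e_j
+\Big(\frac{u_j+u_{-j}}2-u_0\Big)f_j\Big].
\]
Then $\pi\iota=\mathrm{Id}$, $\pi\Pi=\pi$ and
$\pi((\iota z)^2)=\sum_j\ell_j(z)^2f_j$. Apply Lemma \ref{slow} on
$V_{2k+1}$ with
\[
J=\iota\pi-\mathrm{Id},\qquad G(u)=\iota f_0(\pi u)+\Pi(u^2).
\]
Here $\ker J=\iota\R^d$, $P=\iota\pi$ and $PG(\iota z)=\iota f(z)$.
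Moreover $\mu^{-1}J+G$ belongs to $\VV_{2k+1}$.

(ii) Suppose that $f$ contains a monomial of degree at least three. Replace
a factor $z_iz_j$ of this monomial by a new variable $y$, call the result
$\hat f(z,y)$, and consider
\[
\dot z=\hat f(z,y),\qquad\dot y=(z_iz_j-y)/\mu .
\]
In the coordinates $(z,e)$, where $e=y-z_iz_j$, this is $\mu^{-1}J+G$ with
$J(z,e)=(0,-e)$ and $G$ independent of $\mu$. By Lemma \ref{slow} these
systems realise $f$. The sum of $(\text{degree}-2)^+$ over the distinct
monomials has dropped by at least one. Repeating the step, we realise $f$
by quadratic fields whose dimension is bounded in terms of $f$. All of
these have the form \eqref{squares} with a common $k$, and (i) applies.
\qed

\section{Construction of the swarm}\label{swarm-sec}
In this section
\[
m\ge3,\qquad n\ge2m,\qquad 0<\gamma\le\frac1{4m^2}.
\]
We pick $2m$ chunks and name them $(a,1),(a,2)$, for $a=1,\ldots,m$.
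\emph{Cell} $a$ consists of the three types of peers who lack a non-empty
subset of $\{(a,1),(a,2)\}$. For $a\ne b$, the \emph{link} $(a,b)$ is the
type which lacks $\{(a,1),(b,2)\}$. Let $H_0$ be the space of vectors
supported on the seeds and the cells, and $H$ the space of those supported
on the seeds, the cells and the links. Each is invariant under the ODE if
it contains $\alpha$.

We shall put every cell at a fold, which supplies the term $u^2$ in
\eqref{standard}. A small number of peers in the links will then supply the
matrix $\Lambda$.

\subsection{A single cell}
Suppose that the state lies in $H_0$. Write $x_1,x_2,y$ for the three
masses of a cell, and put
\[
s:=x_1+x_2,\qquad\tau:=s+y,\qquad\Delta:=x_1-x_2,\qquad E:=W-\gamma\tau .
\]
Equations \eqref{pairs} become
\begin{equation}\label{cell}
\begin{aligned}
\dot y&=\alpha_{12}-y(s+E),\\
\dot\tau&=\alpha_1+\alpha_2+\alpha_{12}-sE-\tfrac\gamma2(s^2-\Delta^2),\\
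\dot\Delta&=\alpha_1-\alpha_2+(y-E)\Delta .
\end{aligned}
\end{equation}
Let $\theta:=1/16$. Our base point is given by
\begin{equation}\label{base}
s=1,\qquad E=\gamma m,\qquad y=\gamma(m+\theta),\qquad
\Delta=\Big(\frac{\theta C}{m-1+\theta-\gamma m}\Big)^{1/2},
\end{equation}
where
\[
\rho:=1-\gamma\theta,\quad Y:=(1-\gamma)y,\quad
U:=\rho+Y=1+\gamma m-\gamma y,\quad C:=mU+Y .
\]
Our assumptions give $\gamma m\le1/12$, $my<0.26$ and $(m+1)y<0.35$. Hence
$1<U<13/12$ and $m<C<m+0.35$. The denominator in \eqref{base} lies between
$m-1.03$ and $m$, so
\begin{equation}\label{Delta}
\theta<\Delta^2<2\theta .
\end{equation}
The base point is at rest for \eqref{cell} if $\alpha_{12}=y(1+E)$ and
\[
\alpha_i=\gamma\Big(\frac{1-\Delta^2}4-\theta x_i-\frac{my}2\Big),
\qquad i=1,2.
\]
These rates are positive, since $\frac7{32}-\frac1{16}-0.13>0$.

Linearise \eqref{cell} in the coordinates $(y,\tau,\Delta)$, supposing that
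the variation of $W$ is $j\gamma$ times that of $\tau$. The matrix is
\[
M_j=\begin{pmatrix}
-\rho&-(1-\gamma+\gamma j)y&0\\
\gamma(m+1)&-\gamma(m+j)&\gamma\Delta\\
\Delta&\gamma(1-j)\Delta&\gamma\theta
\end{pmatrix}.
\]
We need the case $j=0$, where $W$ is fixed, and the case $j=m$, where $w$
is fixed and all cells move together. Put
\[
p:=\Big(-Y,\ \rho,\ \frac C\Delta\Big)^{\mathsf T},\qquad
\omega:=\Big(\frac{\gamma(\theta m+\Delta^2)}Y,\ -\theta,\ \Delta\Big).
\]
Displace the cell by $up$, with $W$ fixed, and apply $\omega$ to the right
side of \eqref{cell}. Let $\kappa$ be the coefficient of $u^2$ in the
result.

\begin{lemma}\label{fold}
We have $M_0p=0$, $\omega M_0=0$, $\omega p\ne0$ and $\kappa<0$. The other
two eigenvalues of $M_0$, and all eigenvalues of $M_m$, have negative real
parts.
\end{lemma}
\proof
We have $C=m\rho+(m+1)Y$ and
\begin{equation}\label{Yrho}
Y-\gamma\rho=\gamma(m-1+\theta-\gamma m)=\gamma\theta C/\Delta^2,
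\end{equation}
which give $M_0p=0$. The last two entries of $\omega M_0$ vanish by
inspection. So does the first, because $\omega M_0p=0$ and $Y\neq0$.

Write $\det(X-M_j)=X^3+c_2X^2+c_1X+c_0$. For $j\ge0$,
\begin{align*}
c_2&=\rho+\gamma(m+j-\theta)>1,\\
c_1&=\gamma\big[\rho(m+j-\theta)+(1-\gamma+\gamma j)(m+1)y
-\gamma\theta(m+j)+\gamma(j-1)\Delta^2\big]>\gamma,\\
c_0&=\gamma^2j\big[\rho(\Delta^2-\theta)
+y\big(\Delta^2-\gamma\theta(m+1)\big)\big].
\end{align*}
For the last line, note that $\det M_0=0$ and that $M_j$ is obtained from
$M_0$ by subtracting $\gamma j(y,1,\Delta)^{\mathsf T}$ from the middle
column. When $j=0$, zero is a simple root, so $\omega p\ne0$, and the other
roots have negative real parts. When $j=m$, \eqref{Delta} gives
$0<c_0<\gamma^2m<c_1c_2$, which is the Routh--Hurwitz condition.

Along $p$, the variations of $s$ and $E$ are $U$ and $-\gamma\rho$. The
quadratic terms of \eqref{cell} therefore give
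\[
\kappa=\gamma(\theta m+\Delta^2)(U-\gamma\rho)
-\gamma\theta\Big(U\rho-\frac{U^2}2+\frac{C^2}{2\Delta^2}\Big)
-(Y-\gamma\rho)C .
\]
The first term is less than $\gamma mU<\gamma C$. The large bracket is
positive since $\rho>U/2$. Finally, $Y-\gamma\rho>\gamma$ by \eqref{Yrho}.
Hence $\kappa<0$. \qed

\subsection{The equilibrium with $m$ cells}
Let $x^*\in H_0$ have every cell at the base point. The condition
$E=\gamma m$ requires
\[
w=\gamma m-\gamma(m-1)(1+y)=\gamma\big(1-(m-1)y\big),
\]
which is positive. Let $\alpha^*\in H_0$ be the arrival vector which makes
$x^*$ an equilibrium. Its seed coordinate is $\delta w$ minus a quantity
independent of $\delta$, so it is positive for large $\delta$. With these
arrivals, write
\[
v(x^*+\xi)=J\xi+Q(\xi,\xi),\qquad\xi\in\R^{\PP(F)},
\]
where $Q$ is bilinear and symmetric.

On $H$ we use $W$ as a coordinate in place of $w$, unless stated otherwise.
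Let $p^a$ be the vector which equals $p$ in cell $a$ and whose other
coordinates, $W$ included, are zero. Put $\xi(u):=\sum_au_ap^a$.

\begin{lemma}\label{kernel}
For large $\delta$, the matrix $J$ satisfies the hypotheses of
Lemma \ref{slow}, with $V=\{\xi(u):u\in V_m\}$.
\end{lemma}
\proof
If $S$ is neither the seed type nor a cell type, then $x^*$ vanishes on $S$
and on all its supersets. So $J$ preserves $H_0$, and the map which it
induces on $\R^{\PP(F)}/H_0$ is triangular with respect to inclusion, with
diagonal entries at most $-w<0$.

The space $H_0$ is the direct sum of two invariant subspaces. In the first,
the $m$ cell components add up to zero, and $w$ and $W$ do not vary. There
$J$ is the direct sum of $m-1$ copies of $M_0$. In the second, the cell
components are equal. In the coordinates $(y,\tau,\Delta,w)$, the matrix of
$J$ on it is $M_m$ bordered by one row and one column. Only the corner
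entry depends on $\delta$, and it is a constant minus $\delta$. As
$\delta\to\infty$, one eigenvalue tends to $-\infty$ and the others tend to
those of $M_m$. Now use Lemma \ref{fold}. \qed

We fix such a $\delta$, large enough that also $\alpha^*_\emptyset>0$, and
let $P$ be the projection of Lemma \ref{slow}.

\subsection{Linking the cells}
\begin{lemma}\label{links}
For every $m\times m$ matrix $\Lambda$ there is $h\in H$, with positive
link coordinates, such that for all $u\in V_m$,
\[
P\big[2Q(h,\xi(u))+Q(\xi(u),\xi(u))\big]
=\frac1{\omega p}\,\xi\big(\Pi(\Lambda u+\kappa u^2)\big).
\]
\end{lemma}
\proof
The functional $\omega$ gives weights
\[
q_1:=\Delta-\theta>0,\qquad q_2:=-\Delta-\theta<0
\]
to the masses $x_1,x_2$ of a cell. The variations of these masses along $p$
are
\[
p_1:=\tfrac12(U+C/\Delta)>Y,\qquad p_2:=\tfrac12(U-C/\Delta)<0 .
\]
For a chunk $i$, we let $q_i$ and $p_i$ be the values which correspond to
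its position in its cell, and $i^*$ the other chunk of that cell.

Consider a link $\{i,j\}$, with $i$ in cell $a$ and $j$ in cell $b$.
Differentiate \eqref{pairs} with respect to $y_{ij}$, at fixed $W$, at an
arbitrary point of $H_0$. The derivative of $\dot y_{ij}$ is $-D$, where
\[
D:=R_{ij}+R_{ji}=(1-\gamma)(x_i+x_j)+W .
\]
The derivatives of $\dot x_i$, $\dot x_{i^*}$ and $\dot y_{ii^*}$ are
$R_{ij}+\gamma x_i+\frac\gamma2y_{ii^*}$, $-\frac\gamma2y_{ii^*}$ and $0$.
Applying $\omega$ to cell $a$ therefore gives
\[
N_{ij}:=q_i(R_{ij}+\gamma x_i)+\tfrac\gamma2\,y_{ii^*}(q_i-q_{i^*}).
\]
Cell $b$ gives $N_{ji}$, and the other cells and links are unaffected.

For $\phi\in V_m$, define a linear functional $\Omega_\phi$ on $H$ as
follows. It acts on cell $a$ as $\phi_a\omega$ and ignores $W$. To the link
above it gives the weight $(\phi_aN_{ij}+\phi_bN_{ji})/D$, evaluated at
$x^*$. We claim that $\Omega_\phi J=0$ on $H$. For a cell direction this is
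$\omega M_0=0$. For a link direction it follows from the choice of weight.
For the direction of $W$ it holds because the links do not respond, all
cells respond alike, and $\sum_a\phi_a=0$. It follows that
$\Omega_\phi P=\Omega_\phi$ on $H$. Moreover,
\[
\Omega_\phi(\xi(u))=(\omega p)\langle\phi,u\rangle,\qquad
\Omega_\phi\big(Q(\xi(u),\xi(u))\big)=\kappa\langle\phi,u^2\rangle .
\]
So it suffices to find $h$, with positive link coordinates, such that
\begin{equation}\label{goal}
\Omega_\phi\big(2Q(h,\xi(u))\big)=\langle\phi,\Lambda u\rangle,
\qquad\phi,u\in V_m .
\end{equation}

The left side is linear in $h$. For $h=p^a$ it equals $2\kappa\phi_au_a$.
For the unit vector of the link $\{i,j\}$ it equals
\[
\phi_a\Big(N_{ij}'-\frac{N_{ij}}DD'\Big)
+\phi_b\Big(N_{ji}'-\frac{N_{ji}}DD'\Big),
\]
where the prime denotes the derivative at $x^*$ in the direction $\xi(u)$.
This expression involves only $u_a$ and $u_b$. Along $p^b$, the variations
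of $x_j$ and $\eta_j$ are $p_j$ and $-Y$. By \eqref{Rij}, the coefficient
of $\phi_au_b$ is thus
\begin{equation}\label{Iij}
I_{ij}:=\frac\gamma2\,q_i(Y-p_j)-(1-\gamma)\,p_j\frac{N_{ij}}D .
\end{equation}
It depends only on the positions of $i$ and $j$ in their cells, so there
are two values, $I_{12}$ and $I_{21}$. Both are positive, because
$N_{12}>0>N_{21}$ and because of the inequalities for $q_i$ and $p_i$ noted
above. The essential point is that they differ. In the Appendix we show
that
\begin{equation}\label{key}
I_{21}-I_{12}=\frac{\Delta\,y^2(1-\gamma)^2(1+2\gamma)}D>0 .
\end{equation}

If $h_{ab}$ is the coordinate of $h$ on the link $(a,b)$, the off-diagonal
entries in \eqref{goal} are matched by solving
\[
\begin{pmatrix}I_{12}&I_{21}\\I_{21}&I_{12}\end{pmatrix}
\begin{pmatrix}h_{ab}\\h_{ba}\end{pmatrix}
=\begin{pmatrix}\Lambda_{ab}\\\Lambda_{ba}\end{pmatrix},\qquad a<b,
\]
and this system is non-singular. The diagonal entries are then matched by
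adding multiples of the vectors $p^a$, since $\kappa\ne0$. Finally, adding
the same constant to all entries of $\Lambda$ does not change \eqref{goal},
and a large constant makes every $h_{ab}$ positive. \qed

\subsection{Choosing the arrival rates}\label{choose}
\proof[Proof of Theorem \ref{universal}]
Take $\Lambda$ and $h$ as in Lemma \ref{links}, and $c\in V_m$. With $v$
still denoting the field for $\alpha^*$, define the new arrival vector
\[
\alpha:=\alpha^*-v(x^*+\mu h)+\mu^2\xi(c).
\]
It lies in $H$. For small $\mu>0$ its cell and seed coordinates are
positive, as those of $\alpha^*$ are. Its coordinate on the link $(a,b)$ is
$\mu Dh_{ab}+O(\mu^2)$, which is also positive. The substitution
$x=x^*+\mu(h+\xi)$ turns the ODE with arrivals $\alpha$ exactly into
\[
\dot\xi=J\xi+\mu\big[\xi(c)+2Q(h,\xi)+Q(\xi,\xi)\big].
\]
By Lemmas \ref{slow}, \ref{kernel} and \ref{links}, these equations realise
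\[
\dot u=c+\frac1{\omega p}\,\Pi(\Lambda u+\kappa u^2),\qquad u\in V_m .
\]
On multiplying $u$ by $\kappa/(\omega p)\neq0$, we obtain an arbitrary
member of $\VV_m$. The embedding has the form
\[
x=x^*+\mu\big(h+\xi(u)+o(1)\big)
\]
and takes values in $H$. Since $\xi(u)$ has no link components, all seed,
cell and link masses are positive for small $\mu$. So the image lies in
$\R_+^{\PP(F)}$.

If $f$ has the form \eqref{squares}, take $m=2k+1$ and $n_0=2m$, and
compose with Lemma \ref{reduce}(i). In general, first approximate $f$
within $\epsilon/2$ in $C^r(K)$ by a polynomial field, and then take $m$
from Lemma \ref{reduce}(ii) and $n_0=2m$. The scaling of
Section \ref{model-sec} restores the given $\beta$ and $\delta$. \qed

\paragraph{\em Comment:}
If $\Lambda$ is symmetric, then \eqref{standard} is a gradient system, and
it has no periodic orbits other than equilibria. The recurrence in
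Corollary \ref{lorenz} is therefore made possible by the small difference
\eqref{key}.

\section{An example of oscillation with balanced arrivals}\label{osc-sec}
The arrival rates above distinguish between chunks. The performance
evaluation of \cite[\S5]{KKS} is made in a symmetric setting, and
\cite[\S7]{KKS} proposes to treat many chunks in the same way. Call a
vector \emph{balanced} if $x_S$ depends only on $|S|$. We now show that
convergence can fail here too, with a ratio $\gamma/\beta$ which does not
shrink as $n$ grows.

\begin{theorem}\label{oscillation}
Let $\beta,\delta>0$ and $0\le\gamma\le\beta/10$. There is $L_0$, depending
only on $\gamma/\beta$, such that the following holds for $n\ge L\ge L_0$.
Let peers arrive at total rate
\[
\lambda=\frac{L\delta^2}{4\beta+16\gamma},
\]
each lacking a uniformly chosen set of $L$ chunks, and let seeds arrive in
addition at a rate $\sigma\in[0,\delta^2/\beta]$.
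\begin{enumerate}
\item[(i)] There is exactly one balanced equilibrium in $\R_+^{\PP(F)}$.
For Lebesgue-almost every balanced initial state, the trajectory does not
converge.
\item[(ii)] If $n\ge13L^3$, there is no other equilibrium in
$\R_+^{\PP(F)}$, and for Lebesgue-almost every initial state in
$\R_+^{\PP(F)}$ the trajectory does not converge.
\item[(iii)] If $\sigma>0$, every trajectory in $\R_+^{\PP(F)}$ is bounded.
\end{enumerate}
\end{theorem}

The case $L=n$, $\sigma=0$ is the one in which only empty peers arrive.

\proof
Take $\beta=\delta=1$, so that $L/\lambda=4+16\gamma\le5.6$. The symbol
$o(\cdot)$ refers to $L\to\infty$, uniformly in $n\ge L$ and $\sigma$.

\paragraph{Step 1: the balanced equilibrium.}
Adding all the equations shows that $w=\lambda+\sigma>0$ at any
equilibrium. Downward induction on $|S|$ then gives $x_S=0$ for $|S|>L$. On
the invariant space of balanced states with this property, the masses
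$z_k:=\sum_{|S|=k}x_S$ satisfy
\[
\dot z_k=R_{k+1}z_{k+1}-R_kz_k\quad(1\le k\le L),\qquad
\dot z_0=\sigma+R_1z_1-z_0,
\]
where $R_{L+1}z_{L+1}$ stands for $\lambda$ and
\[
R_k=W+\sum_{l=1}^LB_{kl}z_l,\qquad
B_{kl}:=\begin{cases}(1-\gamma)\pi_{kl},&l<k,\\-\gamma\pi_{kl},&l\ge k.
\end{cases}
\]
Here $\pi_{kl}$ is the probability that independent uniform subsets of $F$
of sizes $k$ and $l$ are nested.

An equilibrium is a solution of $z_k=\lambda/R_k(z)$, $1\le k\le L$, where
$R_k(z)$ is $\lambda+\sigma$ plus a linear form with non-negative
coefficients. Brouwer's theorem gives a solution in $(0,1]^L$. Suppose that
$z\ne z'$ are two solutions, and let $\Theta>1$ be the largest of the
ratios $z_k/z_k'$ and $z_k'/z_k$. Then $R_k(z')<\Theta R_k(z)$ and
$R_k(z)<\Theta R_k(z')$ for all $k$, so every ratio is less than $\Theta$.
This contradiction proves uniqueness.

In Steps 1 and 2, $z_k$, $R_k$ and $W$ now denote the equilibrium values.
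On $\C^L$ we use the norm $\|u\|:=(L^{-1}\sum_k|u_k|^2)^{1/2}$. For
$l\le k$ we have $\pi_{kl}=\binom kl/\binom nl\le\binom kl/\binom Ll$, and
the last expression sums to $(L+1)/(l+1)$ over $l\le k\le L$. Hence
\[
\sum_{k,l}B_{kl}^2\le2(L+1)\log(L+1),
\]
and the operator norm of $B$ is $o(L)$. Since $z_k\le1$ and
$R_k\ge\lambda\ge L/6$,
\begin{equation}\label{flat}
\big\|(W/R_k)_k-\one\big\|=o(1).
\end{equation}
Let $t_L:=\sum_k1/R_k\le6$. Then $Wt_L/L\to1$ by \eqref{flat}, while
$W=\lambda+\sigma+\gamma\lambda t_L$. So
$t_L(1+\gamma t_L)\to4+16\gamma$, which means that
\begin{equation}\label{four}
t_L\to4,\qquad W/\lambda\to1+4\gamma .
\end{equation}

\paragraph{Step 2: the characteristic equation.}
Let $s\in\C$ satisfy $\operatorname{Re}s>0$ and $|s|<3$. For $u\in\C^L$,
put $\phi_{L+1}:=0$ and, for $1\le k\le L$,
\[
\phi_k:=\frac{R_k\phi_{k+1}+su_k}{R_k+s},\qquad
\zeta_k:=z_k(\phi_k-u_k),\qquad\zeta_0:=\frac{\lambda\phi_1}{s+1}.
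\]
Write $\zeta:=(\zeta_1,\ldots,\zeta_L)$. These definitions give
\[
s\zeta_k=\lambda(\phi_{k+1}-\phi_k),\qquad
\lambda\phi_k=R_k\zeta_k+z_k\,(R_ku_k).
\]
Thus $(\zeta_0,\zeta)$ solves the linearised equations with eigenvalue $s$
provided that $R_ku_k$ is the corresponding variation of $R_k$. For this it
is enough that
\begin{align}
R_ku_k&=W+(B\zeta)_k,\qquad1\le k\le L,\label{eig1}\\
W&=\zeta_0+\gamma\sum_{k=1}^L\zeta_k,\label{eig2}
\end{align}
and \eqref{eig2} also ensures that $(\zeta_0,\zeta)\neq0$.

Since $|R_k+s|\ge R_k\ge L/6$, we have $|\phi_k|\le18\|u\|$ and
$\|\zeta\|\le19\|u\|$. So the linear map $u\mapsto((B\zeta)_k/R_k)_k$ has
norm $o(1)$. For large $L$, equation \eqref{eig1} therefore has a unique
solution $u$. It is analytic in $s$, and $\|u-\one\|=o(1)$ uniformly in
$s$, by \eqref{flat}. For $u=\one$ we would have
$1-\phi_1=\prod_kR_k/(R_k+s)$, which tends to $e^{-4s}$ by \eqref{four}.
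Hence $\phi_1\to1-e^{-4s}$ uniformly for the actual solution too.

As $\sum_{k\ge1}\zeta_k=-\lambda\phi_1/s$, equation \eqref{eig2} reads
\[
\frac W\lambda-\phi_1\Big(\frac1{s+1}-\frac\gamma s\Big)=0 .
\]
Its left side converges locally uniformly to
\[
\chi_\gamma(s):=1+4\gamma-(1-e^{-4s})\Big(\frac1{s+1}-\frac\gamma s\Big).
\]

\paragraph{Step 3: an unstable root.}
The function $\chi_\gamma$ is analytic near the closed right half-plane,
and its zeros there satisfy $|s|\le2$. For $\gamma=0$ they solve
$4se^{4s}=-4$, an equation familiar from delayed feedback \cite{Hayes}. If
$4s=-\vartheta\cot\vartheta+i\vartheta$ with $\pi/2<\vartheta<\pi$, then
$\operatorname{Re}s>0$ and
\[
4se^{4s}=-\frac{\vartheta}{\sin\vartheta}\,e^{-\vartheta\cot\vartheta}.
\]
This runs from $-\pi/2$ to $-\infty$, so $\chi_0$ has a zero with positive
real part.

We check that no zero lies on the imaginary axis for $0\le\gamma\le1/10$.
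First, $\chi_\gamma(0)=1+8\gamma$. Next, suppose that $\chi_\gamma(ib)=0$
with $b>0$. Use $1/(1-e^{-4ib})=\frac12-\frac i2\cot2b$ and separate real
and imaginary parts. This gives
\[
b^2=\frac{1-4\gamma}{1+4\gamma},\qquad\cot2b=\frac{5b^2-1}{4b}.
\]
By the first equation, $0.65<b\le1$. In the second, the left side is then
less than $\cot1.3<0.3$ and the right side exceeds $0.4$, which is
impossible. By the argument principle, $\chi_\gamma$ has a zero with
positive real part for every $\gamma\in[0,1/10]$.

By Rouch\'e's theorem and Step 2, the equilibrium has an eigenvalue with
positive real part, and a balanced eigenvector, once $L\ge L_0$. A
trajectory which converges to the equilibrium must eventually lie in its
local centre-stable manifold. That manifold has positive codimension, both
for the balanced ODE and for the full ODE. In either space, the initial
states of such trajectories lie in a countable union of its preimages under
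the flow, which is a null set. Since the limit of a trajectory must be an
equilibrium, (i) follows. For (ii) it remains to prove uniqueness.

\paragraph{Step 4: every equilibrium is balanced if $n\ge13L^3$.}
Let $x$ be an equilibrium. We view $x$ and $\alpha$ as row vectors indexed
by the sets with $1\le|S|\le L$. Then $\alpha+x\Gamma(x)=0$, where
$\Gamma(x)$ is the generator of the set lacked by a single peer, killed
when that peer becomes a seed. The peer makes at most $L$ jumps, each at
rate at least $w\ge\lambda$. So $-\Gamma(x)^{-1}$ is non-negative, with row
sums at most $L/\lambda$. Peers lacking a given chunk arrive at rate
$\lambda L/n$, and hence their mass is at most $L^2/n$.

Let $\Gamma_0$ be the killed generator which removes a uniform element at
rate one. Two peers who lack disjoint non-empty sets swap at rate $\gamma$,
and each receives a uniform element of the set it lacks. Therefore
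\[
\Gamma(x)=W\Gamma_0+\sum_{T\ne\emptyset}x_T\Gamma_T,
\]
where row $S$ of the constant matrix $\Gamma_T$ vanishes if
$S\cap T=\emptyset$, and otherwise has absolute sum at most
$2+2\gamma\le2.2$.

Let $x'$ be obtained from $x$ by permuting the chunks. It is an equilibrium
with the same $W$, so
\[
(x-x')\Gamma(x)=-\sum_T(x_T-x'_T)\,x'\Gamma_T .
\]
The sets $S$ which meet a given $T$ have total mass at most $L^3/n$. Hence
\[
|x-x'|\le5.6\cdot2.2\cdot\frac{L^3}n\,|x-x'|,
\]
and $x=x'$ when $n\ge13L^3$. This proves (ii).

\paragraph{Step 5: boundedness.}
Let $\sigma>0$. Since $\dot w\ge\sigma-w$, we eventually have
$w\ge\sigma/2$. The total demand $Z:=\sum_S|S|x_S$ satisfies
$\dot Z\le\lambda L-wZ/n$, so it is bounded. The derivative of the total
mass $|x|$ is $\lambda+\sigma-w\le\lambda+\sigma+Z-|x|$, so $|x|$ is
bounded too. \qed

\paragraph{\em Comment:}
The instability has a simple interpretation. While seeds are scarce, peers
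advance slowly and newcomers bunch together. The bunch later finishes at
about the same time and creates a surplus of seeds. Those who arrive during
the surplus are spread thinly, and this causes the next shortage.

\section{Final remarks and open problems}\label{final-sec}

\subsection{Faster swaps}
Neither theorem covers $\gamma\ge\beta$, the range considered in
\cite{GKAF}. In Section \ref{swarm-sec}, each cell acts on the others as a
supply of seeds, and the bound on $\gamma$ keeps this supply small enough
for a fold to exist with non-negative arrival rates. We do not know whether
Theorem \ref{universal} holds for a fixed ratio $\gamma/\beta$ and all $f$.
The right side of \eqref{key} vanishes at $\gamma=\beta$, which raises the
question of whether sustained oscillations are possible at that value.

\subsection{The stochastic model}
By the fluid limit theorem of \cite{KKS}, the scaled Markov chain follows
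the trajectories constructed here on every fixed time interval, with
probability tending to one. We have made no claim about its stationary
distribution. In the setting of Theorem \ref{oscillation}(ii), with
$\sigma>0$, it would be interesting to find the limit of the stationary
mean download time and to compare it with the value computed at the
equilibrium.

\subsection{The number of chunks}
We have not tried to minimise $n$ in Corollary \ref{lorenz}. The smallest
number of chunks which allows a periodic orbit, or chaos, remains to be
found. We also do not know whether chaos occurs with balanced arrivals.

\appendix
\section{Coupling calculation}
We prove \eqref{key}. At $x^*$ we have $x_{1,2}=(1\pm\Delta)/2$ and
$W=\gamma m+\gamma(1+y)$. Hence, for a link,
\[
D=1-\gamma+W=U+2\gamma y,\qquad R_{ij}=x_i+\tfrac12(D-1).
\]
Put $g:=1-\gamma^2$ and $X:=g+W$. Collecting the terms in $p_j$, we can
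write \eqref{Iij} as
\[
I_{ij}=\frac\gamma2\,q_iY-\frac{n_ip_j}D,\qquad
n_i:=(1-\gamma)N_{ij}+\frac\gamma2\,q_iD .
\]
Substituting for $N_{ij}$ gives
$n_{1,2}=\tfrac12(\pm\Delta-\theta)(X\pm g\Delta)\pm\gamma Y\Delta$, so
that
\[
n_1+n_2=g\Delta^2-\theta X,\qquad n_1-n_2=\Delta(X-\theta g+2\gamma Y).
\]
Also $q_1-q_2=2\Delta$, and
\[
2(n_1p_2-n_2p_1)=U(n_1-n_2)-\frac C\Delta(n_1+n_2).
\]
Therefore
\begin{equation}\label{almost}
\frac{2D}\Delta(I_{12}-I_{21})
=2\gamma Y(D-U)+g(\theta U+C)-X\Big(U+\frac{\theta C}{\Delta^2}\Big).
\end{equation}
The definitions in \eqref{base} give
\begin{align*}
D-U&=2\gamma y,\\
\theta U+C&=(m+\theta)(U+\gamma-\gamma^2)=(m+\theta)(X-2\gamma y),\\
U+\theta C/\Delta^2&=m+\theta-\gamma y=g(m+\theta).
\end{align*}
The terms in $X$ cancel. Since $\gamma(m+\theta)=y$, the right side of
\eqref{almost} equals
\[
4\gamma^2(1-\gamma)y^2-2(1-\gamma^2)y^2=-2y^2(1-\gamma)^2(1+2\gamma),
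\]
and \eqref{key} follows.

\end{document}
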